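# A Dimension Threshold for Noiseless Restoration of Locally Generated Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a local image prior supplies everything that a forward operator erases. Our images are infinite, stationary and square integrable, and each pixel is a fixed function of nearby latent variables. The latent variables are i.i.d. vectors with a density that is continuous on an open set carrying it, together with Markov labels that have a trivial tail. The function is tame (o-minimal), for example a convolutional network of stride one. Let $\rho$ be the dimension per pixel of large patches. The operator is either a convolution with an arbitrary passband of measure $\beta$, or an untruncated Gaussian blur followed by a decimation that keeps a fraction $\beta$ of the pixels.

We prove that the noiseless observation determines the image almost surely if $\rho<\beta$. For piecewise polynomial generators, we prove that it does not if $\rho>\beta$. No separation, incoherence or genericity is assumed. When $\rho<\beta$, a patch-based estimator reaches any prescribed accuracy given large enough patches, small enough noise and enough examples. We obtain no rates, and the case $\rho=\beta$ is left open.

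## 1 Introduction

Deblurring and upsampling ask for an image $x$ given

$$y=Bx+\sigma n, \tag{1}$$

where $B$ is a known linear operator and $n$ is standard white Gaussian noise. A lens or a coarse sensor gives $B$ a large null space. Example-based methods [14] rest on the hope that knowledge of patches can fill it in.

Eboli, Nowak-Vila, Sun, Bach, Ponce and Rudi [11] combine a learned patch regularizer with a fitting term for (1). Assuming that each clean patch depends on the observation only through the corresponding degraded patch, they bound the excess risk over the best estimator that respects the fitting constraint. The operator enters through the relative diameter $c_{B,\sigma}$ of the feasible set. This does not say how good the best estimator is, because most of the feasible set consists of images that the prior would never produce.

In this work we ask when the prior and the operator together leave only one image. Counting suggests comparing the number $\rho$ of degrees of freedom per pixel with the number $\beta$ of measurements per pixel. Such counts are known to be correct for random matrices. A low-pass filter is far from random, and the count can fail for it (Section 3). We show that the count is correct for a broad class of locally generated images without long-range order. The contributions, under the assumptions of Section 2, are:

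- **Exact restoration.** If $\rho<\beta$, then $Bx$ determines $x$. This holds for every tame local generator, for every passband, and for Gaussian downsampling of every width.
- **A matching converse.** If $\rho>\beta$ and the generator is piecewise polynomial, every estimator has risk bounded away from zero, even without noise.
- **A general position theorem.** On every locally defined stationary random subspace driven by a field with a trivial tail, these operators have the largest rank that dimensions allow.
- **A guarantee for patch estimators.** If $\rho<\beta$, the risk of the squared-loss estimator of [11], with box-kernel weights, vanishes in an iterated limit. Their conditional independence assumption is not needed.

**Related work.** Three lines of research are closest.

*Random measurements.* Wu and Verdú [26] showed that the information dimension is the measurement threshold for i.i.d. discrete-continuous signals. Jalali and Poor [18] recovered $\psi^*$-mixing processes from Gaussian matrices at rates above their information dimension. For generative networks, the guarantees of [4] use Gaussian matrices, and those of [3] use random frequencies and a coherence bound. Our operators are fixed and highly coherent.

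*Super-resolution.* Baker and Kanade [2] showed that the fitting constraint weakens as magnification grows, and proposed learned priors as the remedy. Exact recovery theorems mostly treat point sources and related parametric signals. They work on the line [9, 24], or assume separation [7] or positivity [19]. Several of them give noise bounds, which we do not. We know of no earlier sharp threshold for these operators that covers general nonlinear local priors.

*Stationary processes and spectral gaps.* Lyons [22] and Ghosh [15] proved completeness of exponentials indexed by determinantal sets. Our auxiliary Lemma A.1 is a statement of this kind. Borichev, Sodin and Weiss [5], following Szegő and Helson, showed that a finitely valued stationary sequence with a spectral gap is periodic; see [20] for several dimensions. That phenomenon underlies the case $\rho=0$ of our theorem.

## 2 Proposed framework

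Pixels are indexed by $\mathbb Z^d$, with $d\ge1$. We write $Q_j=\{-j,\dots,j\}^d$, $x_W$ for the restriction of $x$ to $W$, $1_W$ for multiplication by the indicator of $W$, and $\delta_v$ for the unit impulse at $v$.

### 2.1 Local priors

The image is produced from latent variables $z_v=(\ell_v,g_v)$ by

$$x_v=G\big((z_{v+w})_{w\in Q}\big), \tag{2}$$

where $Q$ is a fixed centered cube.

**Assumption on the latent field.** The labels $\ell$ form a stationary, finitely valued Markov random field of finite range. Their tail $\bigcap_j\sigma(\ell_v:v\notin Q_j)$ is trivial. The vectors $g_v\in\mathbb R^a$ are i.i.d. and independent of $\ell$. Their density is positive and continuous on an open set, and zero elsewhere.

Independent labels qualify, as does every stationary extremal Gibbs state of a finite-range interaction. No mixing rate is required.

**Assumption on the generator.** We have $\mathbb Ex_0^2<\infty$, and $G$ is *tame*: it is definable in an o-minimal expansion of the real field [10].

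By Wilkie's theorem [25], this covers every finite formula built from arithmetic, exponentials, logarithms and comparisons. In particular, $G$ need not be continuous. We call $G$ *piecewise polynomial* if, for each pattern of labels, it is polynomial on each set of a finite semialgebraic partition.

A tame function is differentiable almost everywhere. We define the **dimension per pixel** of the prior by

$$\rho=\lim_{j\to\infty}\frac{1}{|Q_j|}\,\mathbb E\operatorname{rank}\frac{\partial x_{Q_j}}{\partial g}. \tag{3}$$

The limit exists (Appendix B).

### 2.2 Forward operators

We take $Bx=1_\Gamma(h*x)$ for a real filter $h$, normalized so that $\sup|\hat h|\le1$. There are two cases.

- **(B1) Arbitrary passband.** Here $\Gamma=\mathbb Z^d$ and $\hat h$ is a Borel function on $\mathbb R^d/\mathbb Z^d$ with $\hat h(-\xi)=\overline{\hat h(\xi)}$. We set $S=\{\hat h\ne0\}$ and $\beta=|S|$.
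- **(B2) Gaussian downsampling.** Here $h(v)\propto\exp(-|v|^2/2s^2)$ with $s>0$, and $\Gamma$ is a translate of $k\mathbb Z^d$ with $k\ge2$. We set $\beta=k^{-d}$.

In (B2) the translate is uniform, independent of $(z,n)$, and known to the estimator. This only averages the risk over one period of the grid.

Since $h$ need not be summable, we define $h*x$ as the $L^2$ limit of $h_j*x$. Here the $h_j$ are finite real filters with $\sup|\hat h_j|\le1$ and $\hat h_j\to\hat h$ in $L^2(\mu+\mathrm{Leb})$, and $\mu$ is the uncentered spectral measure of $x$. The Bayes risk is

$$\mathcal E^\star_\sigma=\mathbb E\big(x_0-\mathbb E[x_0\mid y,\Gamma]\big)^2 .$$

### 2.3 Construction of the estimator

Let $P=Q_R$. The degraded patch at $p$ is $y_p=(y_v,1_\Gamma(v))_{v\in p+P}$. We are given $m$ i.i.d. pairs $(\mathrm y^{(i)},\mathrm x^{(i)})$ of degraded and clean patches, independent of the test image.

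The Nadaraya–Watson weights $\alpha_i(y_p)$ are uniform on the examples with $\|\mathrm y^{(i)}-y_p\|\le b_m$, where $b_m\to0$ and $mb_m^{2|P|}\to\infty$. If there is no such example, all the weight goes to the zero patch. The squared-loss energy of [11] is

$$\frac1{|P|}\sum_p\sum_i\alpha_i(y_p)\|x_{p+P}-\mathrm x^{(i)}\|^2+\gamma\|y-Bx\|^2 .$$

We define $\hat x$ as the stationary square-integrable solution of its normal equation:

$$(I+\gamma B^*B)\hat x=\tilde x+\gamma B^*y,\qquad \tilde x_v=\frac1{|P|}\sum_{p\in v-P}\sum_i\alpha_i(y_p)\,\mathrm x^{(i)}_{v-p}. \tag{4}$$

## 3 Statistical Guarantees

**Theorem 3.1 (Dimension threshold).** *Let $x$ satisfy the two assumptions of Section 2.1, and let $B$ be of type (B1) or (B2).*

1. *If $\rho<\beta$, then $x$ is almost surely a measurable function of $(Bx,\Gamma)$. Moreover, $\mathcal E^\star_\sigma\to0$ as $\sigma\to0$.*
2. *If $\rho>\beta$ and $G$ is piecewise polynomial, then $\mathcal E^\star_\sigma\ge\mathcal E^\star_0>0$ for all $\sigma\ge0$.*

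**Corollary 3.2 (Patch estimator).** *Under the hypotheses of part 1, for every fixed $\gamma\ge0$, the estimator (4) satisfies*

$$\lim_{R\to\infty}\ \limsup_{\sigma\to0}\ \limsup_{m\to\infty}\ \mathbb E(\hat x_0-x_0)^2=0 .$$

The proof rests on a linear statement. For a stationary random closed subspace $T\subset\ell^2(\mathbb Z^d)$ with orthogonal projection $P_T$, set $\operatorname{Dim}T=\mathbb E\|P_T\delta_0\|^2$.

Let $\omega$ be a stationary field with a trivial tail, independent of $\Gamma$. A *local family* assigns to each finite box $W$ a subspace $T_W\subset\mathbb R^W$. We require that $T_W$ increase with $W$, commute with shifts, and be a measurable function of finitely many $\omega_v$.

**Theorem 3.3 (General position).** *Let $T$ be the closure of the union of a local family, and let $B$ be of type (B1) or (B2). Then*

$$\operatorname{Dim}T=\lim_j\frac{\mathbb E\dim T_{Q_j}}{|Q_j|},\qquad \operatorname{Dim}\overline{BT}=\min(\operatorname{Dim}T,\beta).$$

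*In particular, $B$ is almost surely injective on $T$ if $\operatorname{Dim}T\le\beta$.*

**Effect of long-range order.** Ergodicity cannot replace the trivial tail. In the plane, let the labels mark every tenth row, with a random phase. Let $x$ be white Gaussian noise on the marked rows and zero elsewhere, so that $\rho=0.1$. The passband $\{|\xi_1|\le0.49\}$ has $\beta=0.98$. Yet, given the labels, the missing horizontal frequencies are independent of $Bx$.

**Effect of the forward operator.** Within (B1), the threshold depends only on the measure of the passband. A disc, a thin wedge and a scattered set of equal measure have the same threshold.

The count does not hold for all operators. Periodic inpainting has a finitely supported null vector, and so does decimation after a finitely supported filter. Suppose that pixels are independently Gaussian with probability $\rho>0$ and zero otherwise. With positive probability the active pixels cover the support of such a vector, and its coefficient is lost. Hence $\mathcal E_0^\star>0$ however small $\rho$ is. This is why the Gaussian in (B2) must be untruncated.

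**Outline of the proof.** Appendix A rescales pixels exponentially to deform a local subspace into a set of pixels. This is a Gröbner degeneration [12, Ch. 15], controlled in infinite volume by a Jensen inequality in the spirit of Arveson [1] and Brown [6]. Both kinds of operator survive the deformation. A small modulation hardly moves a passband, and an exponential tilt only translates a Gaussian.

Appendix B shows that $Bx$ determines the tangent space of the prior at $x$. Proving uniqueness through tangent spaces is familiar from tensor identifiability [8]. The difference of two images with the same observation then takes finitely many values in each local normal direction. A Szegő-type argument shows that these values have zero conditional entropy. We conclude with Pinsker's principle that a process of zero entropy is independent of an i.i.d. one. Appendix C proves the converse.

## 4 Examples

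**Convolutional networks.** Finite networks of stride one with ReLU, sigmoid or local softmax layers are tame. Part 1 therefore applies for all values of the weights, provided the output is square integrable. Part 2 also applies to ReLU networks. If the output is computed from one hidden layer with $p$ nonzero units per pixel on average, then $\rho\le p$.

**Mixtures of patches.** Let $x$ be the sum of overlapping patches $b_{\ell_v}+A_{\ell_v}g_v$, with one patch placed at each pixel $v$. Then $\rho\le\mathbb E\operatorname{rank}A_{\ell_0}$. The dictionary may be arbitrarily coherent.

**Quantized images.** If $G$ takes finitely many values, then $\rho=0$. Any passband of positive measure determines the image, as does Gaussian downsampling by any factor.

**Upsampling.** The experiments of [11] use $d=2$, $s=0.8$ and $k=2$. With the untruncated filter the threshold is $\rho=1/4$. In general, planar upsampling by a factor $k$ is exact if $k<\rho^{-1/2}$. For piecewise polynomial generators it is not exact if $k>\rho^{-1/2}$.

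## 5 Conclusion

For tame local generators with a trivial tail, arbitrary passbands and Gaussian downsampling allow exact noiseless restoration once measurements outnumber degrees of freedom. For piecewise polynomial generators this threshold is sharp.

The result concerns the information in the observation. The noise levels and patch sizes needed in Corollary 3.2 may be impractical. We leave open the rates, the case $\rho=\beta$, and the converse for all tame generators. Strided generators are not covered.

# Organization of the Appendix

- **A. General Position.** Theorem 3.3 and a one-sided version of it.
- **B. Exact Restoration.** The noiseless statement of Theorem 3.1, part 1.
- **C. The Converse.** Theorem 3.1, part 2.
- **D. Noise and the Patch Estimator.** The limit $\sigma\to0$ and Corollary 3.2.

## A General Position

### A.1 Dimension per pixel

All random objects in Appendices A and B are jointly stationary. Real subspaces are complexified when needed. A *Bernoulli set* contains each pixel independently with the same probability. A finite-range function of finitely many independent fields with trivial tails again has a trivial tail.

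For a stationary random matrix $M=(M_{vw})_{v,w\in\mathbb Z^d}$, put

$$\|M\|_2^2=\mathbb E\sum_w|M_{0w}|^2=\mathbb E\sum_v|M_{v0}|^2 .$$

The matrices of essentially bounded operator norm form a finite von Neumann algebra with trace $\tau(M)=\mathbb EM_{00}$. Those with $\|M\|_2<\infty$ form its $L^2$ space. For block matrices we sum over blocks. We write $\operatorname{Rk}M$ for the Dim of the closed span of the columns of $M$.

We use the following standard facts ([21, Ch. 1] and [13]).

- **(F1)** Dim is monotone, subadditive, and continuous along increasing unions. Nested subspaces of equal Dim coincide almost surely. For bounded $M$, we have $\operatorname{Dim}\overline{MT}=\operatorname{Dim}T-\operatorname{Dim}(T\cap\ker M)$.
- **(F2)** $\operatorname{Rk}M=\operatorname{Rk}M^*$.
- **(F3)** Let $\mathsf s_M$ be the decreasing singular value function of $M$ on $(0,\infty)$. Then $\operatorname{Rk}M=|\{\mathsf s_M>0\}|$ and $\|\mathsf s_M-\mathsf s_{M'}\|_{L^2}\le\|M-M'\|_2$. In particular, Rk is lower semicontinuous for $\|\cdot\|_2$.

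### A.2 Random sets of pixels

**Lemma A.1.** *Let $\Lambda\subset\mathbb Z^d$ be stationary, independent of $\Gamma$, with a trivial tail and density $\lambda$. Then $\operatorname{Rk}(B1_\Lambda)=\min(\lambda,\beta)$.*

The proof slightly enlarges a space so that it tolerates multiplication. A similar nesting is used for Reed–Muller codes in [23].

*Proof.* Put $V=(\ker B)^\perp$. In (B1) this is the space $V_S$ of sequences with spectrum in $S$. In (B2), Poisson summation gives $\hat h>0$, so convolution by $h$ is invertible and $V=\{\sum_{j\in\Gamma}c_jh(\cdot-j):c\in\ell^2\}$. In both cases $\operatorname{Dim}V=\beta$.

Suppose that, with positive probability, a nonzero element of $V$ vanishes on $\Lambda$. We claim that $\lambda\le\beta$. In (B2), independence and stationarity let us fix $\Gamma=k\mathbb Z^d$. Given $\epsilon>0$, we construct a deterministic linear space $V^+\subset\ell^2$ with three properties.

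- (a) Every element of every translate of $V$ has the same zeros as some element of $V^+$.
- (b) If $f\in V^+$ and $w\ne v$, then $\chi f\in V^+$ for some function $\chi$ with $\chi(w)=0\ne\chi(v)$.
- (c) The closure of $V^+$ has finitely many translates, and a uniformly chosen one has Dim at most $\beta+\epsilon$.

In (B1), set $S_0=S$ and $S_{j+1}=S_j\cup(S_j+\xi_j)$. Choose $\xi_j$ so small that $|S_{j+1}\setminus S_j|\le\epsilon2^{-j-1}$, and so that $\xi_j\cdot u\notin\mathbb Z$ for all nonzero $u\in\mathbb Z^d$. Take $V^+=\bigcup_jV_{S_j}$. Properties (a) and (c) are immediate. For $f\in V_{S_j}$, property (b) holds with $\chi(u)=1-e^{2\pi i\xi_j\cdot(u-w)}$.

In (B2), choose a rational $\theta\in(1/k,1)$ with $(\theta k)^{-d}\le\beta+\epsilon$. For $j\in\mathbb Z^d$, put $\varphi_j(u)=\exp(-|u-\theta kj|^2/2\theta s^2)$. Let $V^+$ consist of the sums $\sum c_j\varphi_j$ such that $\sum|c_j|^2e^{\kappa|j|^2}<\infty$ for some $\kappa>0$. Its closure is spanned by a periodic family with $(\theta k)^{-d}$ vectors per pixel, which gives (c). For $b\in\mathbb Z^d$, expanding the squares gives

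$$e^{-(1/\theta-1)|u|^2/2s^2-b\cdot u/s^2}\,e^{-|u-b-kj|^2/2s^2}=e^{(\theta|kj|^2-|b+kj|^2)/2s^2}\varphi_j(u),$$

$$e^{ku_i/s^2}\varphi_j(u)=e^{\theta k^2(2j_i+1)/2s^2}\varphi_{j+\mathbf e_i}(u).$$

The first identity gives (a). The second gives (b) with $\chi(u)=e^{ku_i/s^2}-e^{kw_i/s^2}$, where $i$ is such that $v_i\ne w_i$.

Let $E_v$ be the event that some $f\in V^+$ vanishes on $\Lambda\setminus\{v\}$ but not at $v$. It is measurable, because $V^+$ is a countable union of Hilbert spaces with continuous point evaluations. By (b), it is unaffected by finitely many changes to $\Lambda$. By our supposition, stationarity and (a), it has positive probability. Hence $\mathbb P(E_v)=1$ for all $v$.

It follows that no nonzero element of $\ell^2(\Lambda)$ is orthogonal to $V^+$. By stationarity the same holds for each translate of $V^+$. Now (F1) and (c) give $\lambda\le\beta+\epsilon$, which proves the claim.

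If $\lambda>\beta$, the claim says that $1_\Lambda$ is injective on $V$, so $\operatorname{Rk}(B1_\Lambda)=\beta$. If $\lambda\le\beta<1$, enlarge $\Lambda$ by an independent Bernoulli set to reach density $\beta+\epsilon$. Subadditivity gives $\beta\le\operatorname{Rk}(B1_\Lambda)+\beta+\epsilon-\lambda$, and we let $\epsilon\to0$. If $\beta=1$, then $B$ is injective. ∎

### A.3 Degeneration to the diagonal

**Lemma A.2.** *Let $M(t)$, for $0<|t|\le1$, be a limit of Laurent polynomials in $t$ with bounded stationary coefficients. Assume that the convergence is in $\|\cdot\|_2$, uniformly on compact sets. If $0<|t_0|<1$, then $\operatorname{Rk}M(t)\ge\operatorname{Rk}M(t_0)$ for almost every $t$ on the unit circle.*

*Proof.* For $b>0$, let $q$ be the spectral projection of $M(t_0)M(t_0)^*$ on $[b,\infty)$, and let $\kappa=\tau(q)$. Then $\kappa\to\operatorname{Rk}M(t_0)$ as $b\to0$. For $0<\epsilon\le1$, put

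$$\phi_\epsilon(t)=\int_0^\kappa\log\big(\epsilon+\mathsf s_{qM(t)}(u)^2\big)\,du .$$

Suppose first that $M$ is a Laurent polynomial. Write $N=qM$ and $H=\epsilon+NN^*$. Then $\phi_\epsilon$ differs from $\tau(\log H)$ by a constant, and

$$\partial_t\partial_{\bar t}\,\tau(\log H)=\tau\big(H^{-1}N'(1-N^*H^{-1}N)N'^*\big)\ge0,$$

because $N^*H^{-1}N\le1$. By (F3) and uniform convergence, $\phi_\epsilon$ is in general continuous on $0<|t|\le1$ and subharmonic in the interior.

On the annulus $|t_0|/2\le|t|\le1$ we have $\phi_\epsilon(t)\le\|M(t)\|_2^2$, which is bounded. Also $\phi_\epsilon(t_0)\ge\kappa\log b$. So the integral of $\phi_\epsilon$ against harmonic measure from $t_0$ is at least $\kappa\log b$. By monotone convergence, $\lim_{\epsilon\to0}\phi_\epsilon>-\infty$ almost everywhere on the unit circle. At such points $\operatorname{Rk}M(t)\ge\kappa$. Let $b\to0$ along a sequence. ∎

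Let $\prec$ be the lexicographic order. Call $M$ *triangular* if $M_{vw}=0$ whenever $v\prec w$. Call it *banded* if its entries are uniformly bounded and vanish when $|v-w|$ exceeds a constant. Write $M^\circ$ for its diagonal part.

**Proposition A.3.** *Let $F$, $C$ and $L$ be triangular, with $F$ and $C$ banded and $\|L\|_2<\infty$. Then*

$$\operatorname{Rk}\begin{pmatrix}BF&0\\C&L\end{pmatrix}\ge\operatorname{Rk}\begin{pmatrix}BF^\circ&0\\C^\circ&L^\circ\end{pmatrix}.$$

*Proof.* We treat the coordinates $i=1,\dots,d$ in turn. At step $i$, the entries of $F$, $C$ and $L$ vanish unless $v$ and $w$ agree in their first $i-1$ coordinates. By triangularity they also vanish unless $v_i\ge w_i$.

For any matrix $M$, put $M(t)_{vw}=t^{v_i-w_i}M_{vw}$. For $|t|=1$ this is conjugation by a diagonal unitary, and it preserves stationarity, products and Rk. The matrices $F(t)$, $C(t)$ and $L(t)$ are continuous in $\|\cdot\|_2$ on $|t|\le1$. Discarding the entries of $L$ that are large or far from the diagonal shows that $L(t)$ is a uniform limit of polynomials with bounded coefficients. Set

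$$\mathsf r(t)=\operatorname{Rk}\begin{pmatrix}BF(t)&0\\C(t)&L(t)\end{pmatrix}.$$

Taking $t=0$ deletes the entries with $v_i\ne w_i$, so it suffices to prove $\mathsf r(1)\ge\mathsf r(0)$. By lower semicontinuity, it is enough to prove $\mathsf r(1)\ge\mathsf r(t_0)$ along a sequence $t_0\to0$.

*Case (B1).* Lemma A.2 gives $\mathsf r(t)\ge\mathsf r(t_0)$ for almost every $|t|=1$. Undoing the conjugation, $\mathsf r(t)$ is the rank of the original block matrix with $B$ replaced by $B(\bar t)$. This is a convolution whose passband $S_t$ is a translate of $S$.

The rows of the upper block span $\overline{F^*V_{S_t}}$, up to complex conjugation. By (F1) and (F2), we get $|\mathsf r(t)-\mathsf r(1)|\le|S_t\triangle S|$. This tends to zero as $t\to1$, so $\mathsf r(1)\ge\mathsf r(t_0)$.

*Case (B2).* The Laurent series of $B(t)$ converges in operator norm for $t\ne0$. We apply Lemma A.2 to

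$$\begin{pmatrix}B(t)F(t)&0\\C(t)&L(t)\end{pmatrix}.$$

Its rank is $\mathsf r(1)$ everywhere on the unit circle. Take $t_0=e^{-jk/s^2}$ with $j$ a positive integer. Then $t_0^{u_i}h(u)$ is a constant multiple of $h(u+jk\mathbf e_i)$. So the rows of $B(t_0)$ are those of $B$, permuted and multiplied by a constant. By (F2) the rank at $t_0$ is $\mathsf r(t_0)$. Hence $\mathsf r(1)\ge\mathsf r(t_0)$, and we let $j\to\infty$. ∎

### A.4 Proof of Theorem 3.3

Let $(T_W)$ be a local family. Let $\psi^R_v$ be the orthogonal projection of $\delta_v$ onto

$$\{f\in T_{v+Q_R}: f(w)=0\text{ for all }w\succ v\}.$$

Then $\psi_v^R(v)=\|\psi_v^R\|^2\le1$. The *pivot set* $\Lambda_R=\{v:\psi_v^R\ne0\}$ has a trivial tail and increases with $R$. Let $\lambda_R$ be its density.

By Gaussian elimination, exactly $\dim T_W$ pixels occur as the last support point of a nonzero element of $T_W$. Each of them lies in $\Lambda_R$ for large $R$. Therefore

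$$\limsup_j\frac{\mathbb E\dim T_{Q_j}}{|Q_j|}\le\lim_R\lambda_R. \tag{5}$$

The construction and (5) are equally valid for the reversed order.

Let $T^{(R)}$ be the closed span of all the $T_{v+Q_R}$. For a box $W$,

$$|W|\operatorname{Dim}T^{(R)}=\mathbb E\operatorname{tr}(1_WP_{T^{(R)}}1_W)\le\mathbb E\dim(1_WT^{(R)})\le\mathbb E\dim T_{W+Q_{2R}}.$$

Letting $W$ and then $R$ grow gives

$$\operatorname{Dim}T\le\liminf_j\frac{\mathbb E\dim T_{Q_j}}{|Q_j|}. \tag{6}$$

Now use the reversed order, and let $F$ have columns $\psi_v^R$. Then $F$ is banded and triangular, and its columns lie in $T$. Proposition A.3 with $C=L=0$, followed by Lemma A.1, gives

$$\operatorname{Dim}\overline{BT}\ge\operatorname{Rk}(BF)\ge\operatorname{Rk}(B1_{\Lambda_R})=\min(\lambda_R,\beta). \tag{7}$$

The identity operator is of type (B1), and for it (7) reads $\operatorname{Dim}T\ge\lambda_R$. So (5) and (6) are equalities, and $\lambda_R\to\operatorname{Dim}T$. Letting $R\to\infty$ in (7) gives the lower bound on $\operatorname{Dim}\overline{BT}$. The upper bound and the injectivity follow from (F1). ∎

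### A.5 A one-sided version

**Proposition A.4.** *Let $C$ be banded and triangular. Assume that $\Lambda=\{v:C_{vv}\ne0\}$ is independent of $\Gamma$, has a trivial tail, and has density greater than $1-\beta$.*

1. *Almost surely, $\ker B\cap\ker C=\{0\}$.*
2. *If $\|X\|_2<\infty$, $BX=0$ and $CX$ is triangular, then $(CX)^\circ=0$ almost surely.*

*Proof.* Let $\Theta$ be a Bernoulli set of positive density, independent of everything else, such that $\Lambda^c\cup\Theta$ has density less than $\beta$. By Lemma A.1 and (F1),

$$B\text{ is injective on }\ell^2(\Lambda^c\cup\Theta). \tag{8}$$

In particular $\binom{B}{C^\circ}$ is injective. Proposition A.3 with $F=I$ and $L=0$ then gives $\operatorname{Rk}\binom BC=1$. This proves part 1.

For part 2, put $L=CX1_\Theta$. Since $\binom0L=\binom BCX1_\Theta$, the left side of Proposition A.3 with $F=I$ is at most $1$. Let $\Lambda^*=\{v\in\Theta:(CX)_{vv}\ne0\}$. Rescaling columns, the right side is the rank of

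$$\begin{pmatrix}B&0\\C^\circ&1_{\Lambda^*}\end{pmatrix}.$$

This matrix is injective on $\ell^2\oplus\ell^2(\Lambda^*)$. Indeed, if it annihilates $(f,f')$, then $Bf=0$ and $f$ vanishes on $\Lambda\setminus\Theta$. So $f=0$ by (8), and then $f'=0$.

Its rank is therefore $1+\mathbb P(0\in\Lambda^*)$, and so $\mathbb P(0\in\Lambda^*)=0$. Since $\Theta$ is independent of $CX$, we get $(CX)_{00}=0$ almost surely. ∎

## B Exact Restoration

Write $\bar y=Bx$. Let $T_W$ be the span of the vectors $\partial x/\partial g_{v,i}$ with $v+Q\subset W$. This is a local family, and we call its closure $T=T(z)$ the *tangent space*. We have

$$\dim T_W\le\operatorname{rank}\frac{\partial x_W}{\partial g}\le\dim T_{W+Q+Q}.$$

By Theorem 3.3, the limit (3) exists and equals $\operatorname{Dim}T$.

We use two consequences of $C^1$ cell decomposition and uniform finiteness [10, Chs. 3 and 7].

- **(T1)** A definable map is $C^1$ with locally constant rank on a definable open set of full measure.
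- **(T2)** In a definable family of real $C^1$ functions, the number of critical values is uniformly bounded.

For the rest of this appendix we assume $\rho<\beta$.

### B.1 Denoising the observation

**Lemma B.1.** *Let $\mathsf m(\sigma)=\sigma^{-2}\,\mathbb E(\bar y_0-\mathbb E[\bar y_0\mid\bar y+\sigma n,\Gamma])^2$. Then $\liminf_{\sigma\to0}\mathsf m(\sigma)\le\rho$.*

*Proof.* For a box $W$, let $\mathrm{mmse}_W(t)$ be the least mean squared error for $\bar y_W$ given $(\bar y_W+tn_W,\Gamma)$. The I-MMSE identity [16] and stationarity give

$$I(\bar y_W;y_W\mid\Gamma)=\int_\sigma^\infty\mathrm{mmse}_W(t)\frac{dt}{t^3}\ge|W|\int_\sigma^\infty\mathsf m(t)\frac{dt}t .$$

Put $q_v=\sigma\lfloor x_v/\sigma\rfloor$. For large $j$, the variable $\bar y_v$ is within $2\sigma$ in $L^2$ of $1_\Gamma(v)(h_j*q)_v$. Let $W'=W-\operatorname{supp}h_j$. Conditioning on $q_{W'}$ and using the capacity of the Gaussian channel gives

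$$I(\bar y_W;y_W\mid\Gamma)\le H(q_{W'})+\tfrac12|W|\log5 .$$

Let $W$ grow and use subadditivity of entropy. For every cube $D$,

$$\int_\sigma^\infty\mathsf m(t)\frac{dt}t\le\frac{H(q_D)}{|D|}+\tfrac12\log5. \tag{9}$$

By (T1) and the constant rank theorem, we can split the latent space of $x_D$ into finitely many pieces and a remainder of probability at most $\epsilon$. On each piece the rank is a constant $\nu$, and $x_D$ lies in a compact part of a $\nu$-dimensional $C^1$ manifold. There $q_D$ takes $O(\sigma^{-\nu})$ values. Since $\mathbb Ex_0^2<\infty$, the remainder contributes at most $\epsilon|D|\log(1/\sigma)+O(1)$ to the entropy. Hence

$$\limsup_{\sigma\to0}\frac{H(q_D)}{\log(1/\sigma)}\le\mathbb E\operatorname{rank}\frac{\partial x_D}{\partial g}.$$

Divide (9) by $\log(1/\sigma)$, let $\sigma\to0$, and then let $D$ grow. ∎

### B.2 The observation determines the tangent space

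**Proposition B.2.** *The space $T$ is almost surely a measurable function of $(\bar y,\Gamma)$.*

*Proof.* Let $\Pi$ be the projection onto $\overline{BT}$. By Theorem 3.3, $\mathbb E\|\Pi\delta_0\|^2=\rho$.

**Recovering $\Pi$.** Fix Borel versions of the conditional expectations, and put

$$e_\sigma(z,n)=\sigma^{-1}\big(\mathbb E[\bar y_0\mid\bar y+\sigma n,\Gamma]-\bar y_0\big).$$

By Lemma B.1, along some sequence $\sigma\to0$ these variables converge weakly in $L^2$ to a limit $e$ with $\mathbb Ee^2\le\rho$. Like each $e_\sigma$, the limit is a function of $(\bar y,\Gamma,n)$.

Fix a latent coordinate $g_{v,i}$, and let $z^\theta$ be $z$ with that coordinate increased by $\theta$. Put

$$f_\theta=\frac{B(x(z^\theta)-x(z))}{\theta},\qquad f=B\frac{\partial x}{\partial g_{v,i}}.$$

Let $\chi$ be a function of $\Gamma$ and of finitely many latent variables, including those in $v+Q+Q$. Take it continuous, with compact support in the open set where their density is positive and $x_{v+Q}$ is $C^1$. On this support, $f_\theta\to f$ uniformly in $\ell^2$.

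The difference $x(z^\theta)-x(z)$ has finite support, so $\bar y(z^\theta)=\bar y(z)+\theta f_\theta$. Thus, for fixed $t\ne0$ and small $\sigma$,

$$e_\sigma(z^{t\sigma},n)=e_\sigma(z,n+tf_{t\sigma})-tf_{t\sigma}(0).$$

Multiply by $\chi$ and take expectations. On the left, change variables in $g_{v,i}$. On the right, use the Cameron–Martin formula for the shift of $n$. On both sides the factor multiplying $e_\sigma(z,n)$ converges strongly in $L^2$, so

$$\mathbb E[\chi e]=\mathbb E\big[\chi e\exp\big(t\langle n,f\rangle-t^2\|f\|^2/2\big)\big]-t\,\mathbb E[\chi f(0)].$$

Differentiating at $t=0$ and varying $\chi$ gives $\mathbb E[e\langle n,f\rangle\mid z,\Gamma]=f(0)$.

Define $b(w)=\mathbb E[e\,n_w\mid z,\Gamma]$. Bessel's inequality gives $\mathbb E\|b\|^2\le\mathbb Ee^2\le\rho$. We have just shown that $\langle b,f\rangle=\langle\delta_0,f\rangle$ for a family of vectors $f$ spanning $\overline{BT}$. So $\Pi b=\Pi\delta_0$. Since $\mathbb E\|\Pi\delta_0\|^2=\rho$, it follows that $b=\Pi\delta_0$.

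The noise $n$ is independent of $(z,\Gamma)$, so $b$ is a function of $(\bar y,\Gamma)$. By stationarity, so is $\Pi$.

**Recovering $T$.** Fix a cube $D$. Let $\Xi$ be an independent Bernoulli set of density $\epsilon>0$, with $\rho+\epsilon|D|<\beta$. The local family $T_W+\mathbb R^{W\cap(\Xi+D)}$ has a closure $T^+$ with $\operatorname{Dim}T^+<\beta$. By Theorem 3.3, $B$ is injective on $T^+$.

The space $T'=\{f\in T^+:Bf\in\overline{BT}\}$ contains $T$, and $\operatorname{Dim}T'=\operatorname{Dim}\overline{BT'}=\rho$. Hence $T'=T$. On the event $\{0\in\Xi\}$, this gives

$$T\cap\mathbb R^D=\{f\in\mathbb R^D:\Pi Bf=Bf\}. \tag{10}$$

That event has positive probability and is independent of $(z,\Gamma)$. So (10) holds almost surely, for every $D$. Finitely supported vectors are dense in $T$, so $\Pi$ and $\Gamma$ determine $T$. ∎

### B.3 Two images with the same observation

Given $(\bar y,\Gamma)$, draw a conditionally independent copy $z'$ of $z$. Let $x'$ be its image, and put $u=x-x'$. Then

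$$Bu=0,\qquad T(z')=T(z),\qquad \mathbb Eu_0=0,\qquad \mathbb E[u_0x_0]=\mathcal E_0^\star. \tag{11}$$

We will show that $\mathbb E[u_0\mid z]=0$. Appendix A concerns vectors in $\ell^2$, whereas $u$ is a stationary field. The next lemma connects the two.

**Lemma B.3.** *Let $\mathcal F$ be a shift-invariant $\sigma$-field for which $\Gamma$ is measurable. Let $(\eta_v)$ be stationary, with $\mathbb E[\eta_v^2\mid\mathcal F]\le1$ and $\mathbb E[\eta_v\eta_w\mid\mathcal F]=0$ for $v\ne w$. Then the matrix $X_{wv}=\mathbb E[u_w\eta_v\mid\mathcal F]$ satisfies $\|X\|_2<\infty$ and $BX=0$.*

*Proof.* The conditional Bessel inequality, applied to row $0$, gives $\|X\|_2^2\le\mathbb Eu_0^2$. In particular, the columns of $X$ are almost surely in $\ell^2$.

Let $B_jf=1_\Gamma(h_j*f)$. The same inequality for the field $B_ju$ gives $\|B_jX\|_2^2\le\mathbb E(B_ju)_0^2$, which tends to zero. Since $h_j\to h$ in $\ell^2$, the entries of $B_jX$ converge to those of $BX$. ∎

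**Step 1: hide sparse blocks.** Fix a centered cube $D$, and choose $\epsilon\in(0,1)$ with $\rho+\epsilon|D+Q|<\beta$. Take a Bernoulli set of density $\epsilon$, independent of $(z,z',\Gamma)$. Let $\Xi$ consist of those of its points that have no other point within a fixed distance. Choose this distance so that the blocks $v+D$, for $v\in\Xi$, are farther apart than the range of the Markov field.

Let $\mathcal F$ be generated by $\Gamma$, $\Xi$, and the latent variables $z_w$ with $w\notin\Xi+D$. Put $\zeta_v=z_{v+D}$ for $v\in\Xi$, and let $\zeta_v$ be a constant otherwise. By the Markov property, the $\zeta_v$ are independent given $\mathcal F$.

Consider the local family

$$N_W=\{\psi\in\mathbb R^{W\setminus(\Xi+D+Q)}:\psi\perp T(z)\}.$$

It is $\mathcal F$-measurable, because pixels outside $\Xi+D+Q$ do not depend on the hidden blocks. Moreover,

$$\mathbb E\dim N_W\ge|W|-\mathbb E\operatorname{rank}\frac{\partial x_W}{\partial g}-\epsilon|D+Q|\,|W| .$$

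By (5), for some $R$ its pivot set has density greater than $1-\beta$. Let $C$ be the matrix whose rows are the corresponding vectors $\psi_v=\psi_v^R$. It is $\mathcal F$-measurable and satisfies the hypotheses of Proposition A.4. Put $c=Cu$.

**Step 2: given $\mathcal F$, each $c_v$ takes boundedly many values.** The vector $\psi_v$ is orthogonal to $T(z)=T(z')$. So, with $\psi_v$ held fixed, both $z$ and $z'$ are critical points of $\langle\psi_v,x(\cdot)\rangle$ in the continuous variables. There are finitely many label patterns.

By (T1) and (T2), both $\langle\psi_v,x\rangle$ and $\langle\psi_v,x'\rangle$ lie in a set of bounded cardinality determined by $\psi_v$. The same is therefore true of $c_v$. Conditional entropies of $c$ below refer to its position in this finite set.

**Step 3: $c$ has zero entropy given $\mathcal F$.** Let

$$\iota_v=c_v-\mathbb E[c_v\mid\mathcal F,(c_w)_{w\prec v}],\qquad a_v=\mathbb E[\iota_v^2\mid\mathcal F]^{1/2}.$$

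Apply Lemma B.3 with $\eta_v=\iota_v/a_v$, taking $\eta_v=0$ when $a_v=0$. The entry $(CX)_{wv}=\mathbb E[c_w\eta_v\mid\mathcal F]$ is zero for $w\prec v$ and equals $a_v$ for $w=v$. Part 2 of Proposition A.4 gives $a_v=0$.

Thus $c_v$ is determined by $\mathcal F$ and its lexicographic past. By Step 2 and martingale convergence,

$$H\big(c_0\mid\mathcal F,(c_w)_{w\prec0,\,w\in Q_j}\big)\to0 .$$

The chain rule in lexicographic order now gives $H(c_W\mid\mathcal F)=o(|W|)$ along growing cubes.

**Step 4: each $c_w$ is conditionally independent of each hidden block.** Stationarity and the conditional independence of the $\zeta_v$ give

$$|W|\,I(c_w;\zeta_0\mid\mathcal F)=\sum_{v\in W}I(c_{w+v};\zeta_v\mid\mathcal F)\le I(c_{w+W};\zeta_W\mid\mathcal F)\le H(c_W\mid\mathcal F).$$

The right side is $o(|W|)$, so $I(c_w;\zeta_0\mid\mathcal F)=0$.

**Step 5: conclusion.** Let $|\phi|\le1$ be measurable. Apply Lemma B.3 with $\eta_v=\phi(\zeta_v)-\mathbb E[\phi(\zeta_v)\mid\mathcal F]$. Then $BX=0$, and Step 4 gives $CX=0$. By part 1 of Proposition A.4, $X=0$.

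Let $\chi$ be a bounded function of finitely many latent variables outside $D$. Let $E$ be the event that $0\in\Xi$ and that no hidden block contains any of these variables. This event has positive probability and is independent of $(z,z')$. Also, $1_E\chi$ is $\mathcal F$-measurable. Therefore

$$0=\mathbb E[1_E\,\chi X_{00}]=\mathbb P(E)\;\mathbb E\Big[u_0\,\chi\,\big(\phi(z_D)-\mathbb E[\phi(z_D)\mid z_{D^c}]\big)\Big].$$

The products $\chi\,\phi(z_D)$ span a dense subspace of $L^2(z)$. Hence $\mathbb E[u_0\mid z]=\mathbb E[u_0\mid z_{D^c}]$.

This holds for every $D$, and the tail of $z$ is trivial. So $\mathbb E[u_0\mid z]=\mathbb Eu_0=0$. By (11), $\mathcal E_0^\star=0$, which means that $x$ is a function of $(Bx,\Gamma)$. ∎

## C The Converse

Counting dimensions in a finite window is not enough here, because the error per pixel could tend to zero as the window grows. We need a bound that is uniform in the size of the window and in the coefficients.

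### C.1 A finite-dimensional bound

**Lemma C.1.** *Let $1\le p<N$, and let $\Phi:\mathbb R^N\to\mathbb R^p$ be polynomial of degree at most $\Delta$. Assume that the $p\times p$ minors $J_K$ of its Jacobian are not all identically zero, and have degree at most $\Delta'$ in each variable. If $t$ is uniform on $[0,1]^N$, then every estimator $\hat t$ satisfies*

$$\mathbb E\|t-\hat t(\Phi(t))\|^2\ge(N-p)\exp\Big(-\frac{c_0N}{N-p}\Big),$$

*where $c_0$ depends only on $\Delta$ and $\Delta'$.*

*Proof.* Put $J^*=\max_K\max_{[0,1]^N}|J_K|$. We first prove a quantitative Sard estimate of the kind studied by Yomdin [27]:

$$\operatorname{vol}\Phi([0,1]^N)\le(6\Delta)^NJ^*. \tag{12}$$

For each of the $3^N$ open faces $O$ of the cube, let $\Phi_O$ be the restriction of $\Phi$. For $b\in\mathbb R^N$, let $b_O$ be its component along $O$. By Sard's theorem we can choose $b$ so that, for every face, $b_O$ is a regular value of $(t,\lambda)\mapsto D\Phi_O(t)^\top\lambda$. Then

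$$Z_O=\{(t,\lambda)\in O\times\mathbb R^p:D\Phi_O(t)^\top\lambda=b_O\}$$

is empty or a manifold of dimension $p$.

Almost every point of $\Phi([0,1]^N)$ is a regular value of every $\Phi_O$. Minimize $b\cdot t$ over its compact fiber. By Lagrange's condition, the minimizer lifts to some $Z_O$. The area formula therefore bounds the volume by

$$\sum_O\int_{Z_O}|d\Phi_1\wedge\dots\wedge d\Phi_p|\le J^*\sum_O\sum_{|K|=p}\int_{Z_O}|dt_K| .$$

Only sets $K$ of free coordinates of $O$ contribute. For fixed $t_K$, the regular preimages in $Z_O$ are nondegenerate solutions of a square system of at most $N$ equations of degree at most $\Delta$. By Bézout's theorem, each integral on the right is at most $\Delta^N$. This proves (12).

Choose $K$ attaining $J^*$, and let $I$ be its complement. By factoring, any nonzero univariate polynomial $f$ of degree at most $\Delta'$ satisfies

$$\int_0^1\log|f|\ge\log\max_{[0,1]}|f|-c_1,$$

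with $c_1$ depending only on $\Delta'$. Apply this one variable at a time, starting from a maximizer of $|J_K|$. It gives $\mathbb E\log|J_K(t)|\ge\log J^*-c_1N$.

The map $t\mapsto(\Phi(t),t_I)$ has Jacobian $\pm J_K$. By Bézout's theorem it is at most $\Delta^p$-to-one off a null set. Writing $\mathsf h$ for differential entropy, we obtain

$$\mathsf h(\Phi(t),t_I)\ge\log J^*-c_1N-p\log\Delta .$$

By (12), $\mathsf h(\Phi(t))\le\log J^*+N\log(6\Delta)$. Subtracting gives $\mathsf h(t_I\mid\Phi(t))\ge-c_2N$. On the other hand, an estimator with mean squared error $\mathcal E$ gives

$$\mathsf h(t_I\mid\Phi(t))\le\frac{N-p}2\log\frac{2\pi e\,\mathcal E}{N-p}.$$

Comparing the two bounds proves the lemma. ∎

### C.2 Proof of Theorem 3.1, part 2

Adding independent noise cannot lower the risk, so $\mathcal E_\sigma^\star\ge\mathcal E_0^\star$. Choose $\epsilon>0$ with $\beta+5\epsilon<\rho$. Let $\Delta\ge1$ bound the degrees of the pieces of $G$.

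**Reduction to independent polynomial tiles.** Tile $\mathbb Z^d$ with translates of a cube $D$, and let $D'=\{v:v+Q\subset D\}$. Take $D$ so large that

$$\mathbb E\operatorname{rank}\frac{\partial x_D}{\partial g_{D'}}\ge(\rho-\epsilon/2)|D| .$$

Reveal $\Gamma$, all the labels, and all the $g_v$ outside the translates of $D'$. The tiles of $x$ are now conditionally independent.

Almost every value of $g_{D'}$ has a neighborhood on which $x_D$ is a polynomial of constant rank $\nu$. Shrinking it, we can make $x_D$ bi-Lipschitz in $\nu$ of the coordinates when the others are fixed.

The density of $g_{D'}$ is a countable mixture of uniform laws on dyadic cubes contained in such neighborhoods. To see this, approximate it from below by dyadic step functions. In each tile, reveal the cube drawn from this mixture and the coordinates other than the chosen $\nu$. After rescaling, the tile equals $\Psi_D(t)$, where $t$ is uniform on $[0,1]^\nu$ and $\Psi_D$ is a bi-Lipschitz polynomial map of degree at most $\Delta$.

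Finally, reveal every tile whose lower Lipschitz constant is less than $\kappa$. Choose $\kappa>0$ so small that a tile keeps at least $(\rho-\epsilon)|D|$ free coordinates on average.

Let $W$ be a large cube made of tiles. Given everything revealed, $x_W=\Psi(t)$ with $t$ uniform on $[0,1]^N$, and

$$\|\Psi(t)-\Psi(t')\|\ge\kappa\|t-t'\|. \tag{13}$$

We have $N\le|W|$ and $\mathbb EN\ge(\rho-\epsilon)|W|$. So $N\ge(\rho-2\epsilon)|W|$ with probability at least $\epsilon$.

**A bound for all matrices of small rank.** Let $p=\lceil(\beta+\epsilon)|W|\rceil$. On the event just described, $N-p\ge\epsilon|W|$ for large $W$. Let $M$ be a $p\times|W|$ matrix, and let $\hat x$ be a bounded continuous function of $Mx_W$. Both may depend on $\Gamma$.

Each variable occurs in at most $|D|$ columns of the Jacobian of $M\Psi$. So its minors have degree at most $|D|\Delta$ in each variable. Since $\Psi$ is an immersion, they are not all zero for a dense set of matrices $M$.

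Choose $\hat t$ so that $\Psi(\hat t)$ is nearest to $\hat x$. By (13), $\kappa\|t-\hat t\|\le2\|x_W-\hat x\|$. Lemma C.1 then bounds the conditional error of $\hat x$ from below by $\frac14\kappa^2\epsilon e^{-c_0/\epsilon}|W|$. By dominated convergence this extends to every $M$. Hence

$$\mathbb E\|x_W-\hat x\|^2\ge c_3|W|,\qquad c_3=\tfrac14\kappa^2\epsilon^2e^{-c_0/\epsilon}. \tag{14}$$

**Passing to the infinite image.** For every $\eta>0$ and all large $W$, there is a matrix $M'$ of rank at most $p$ such that $\mathbb E\|\bar y_W-M'x_W\|^2\le\eta|W|$.

In (B2), take $M'=1_WB1_W$. In (B1), regularity of measures lets us approximate $\hat h$ in $L^2(\mu)$ by a smooth transfer function whose closed support has measure less than $\beta+\epsilon/2$. Let $M'$ be the circular convolution on $W$ with that transfer function. Its rank is at most $p$ for large $W$. In both cases the filter is summable, so the boundary error is $o(|W|)$.

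Suppose that $\mathcal E_0^\star<c_3$. Then some bounded Lipschitz function of $\Gamma$ and finitely many pixels of $\bar y$ estimates $x_0$ with risk below $c_3$. Apply it at every pixel of $W$, with $M'x_W$ (extended by zero) in place of $\bar y$. For small $\eta$ and large $W$, this contradicts (14). Hence $\mathcal E_0^\star\ge c_3>0$. ∎

## D Noise and the Patch Estimator

Assume $\rho<\beta$, and let $\eta>0$. By Appendix B, there is an $R_0$ and a bounded Lipschitz function of $(\bar y_{Q_{R_0}},\Gamma)$ that estimates $x_0$ with risk at most $\eta$. Applied to $y$, it has risk at most $2\eta$ for all small $\sigma$. Thus $\mathcal E^\star_\sigma\to0$, which completes the proof of Theorem 3.1.

**Proof of Corollary 3.2.** Take $R\ge R_0$ large enough that a degraded patch reveals $\Gamma$, and take $\sigma$ small as above. For $w\in Q_{R-R_0}$, the conditional expectation of $x_w$ given the degraded patch at the origin has risk at most $2\eta$. For the other $w\in P$, its risk is at most $\mathbb Ex_0^2$.

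Box-kernel regression in dimension $q$ converges in $L^2$ to the conditional expectation of any square-integrable response, provided $b_m\to0$ and $mb_m^q\to\infty$ [17, Thm. 5.1]. We apply this with $q=2|P|$. Convexity of the square then gives

$$\limsup_{m\to\infty}\mathbb E(\tilde x_0-x_0)^2\le2\eta+\Big(1-\frac{|Q_{R-R_0}|}{|Q_R|}\Big)\mathbb Ex_0^2 .$$

The operator $B$ is bounded on the Hilbert space of stationary fields with norm $(\mathbb Ef_0^2)^{1/2}$. By (4),

$$\hat x-x=(I+\gamma B^*B)^{-1}(\tilde x-x+\gamma\sigma B^*n).$$

We have $\|(I+\gamma B^*B)^{-1}\|\le1$ and $\|(I+\gamma B^*B)^{-1}\gamma B^*\|\le\sqrt\gamma/2$. Therefore

$$\big(\mathbb E(\hat x_0-x_0)^2\big)^{1/2}\le\big(\mathbb E(\tilde x_0-x_0)^2\big)^{1/2}+\frac{\sigma\sqrt\gamma}2 .$$

Let $m\to\infty$, then $\sigma\to0$, then $R\to\infty$, and finally $\eta\to0$. ∎
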